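\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gad}{\Gamma^{\mathrm{ad}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{How Much Can a Feature Explain?\\ Sharp Limits for Feature Selection in Explainable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven explainable optimization justifies a solution by pointing to past instances that look alike in a few selected features and were solved alike. Choosing these features is known to be NP-hard. We ask how much even the best choice can achieve when the past solutions are optimal. We consider arbitrary 0/1 problems whose cost coefficients are drawn independently from a density with variance $\sigma^2$ and Fisher information $I$. Matching instances on $L$ coefficients then reduces the expected Hamming distance between their solutions by at most $\sigma^2IL$, however large the problem is and even if the coefficients are chosen adaptively. For every density, this is tight up to a factor of $\pi$. In particular, the effect of one feature is bounded if and only if both $\sigma^2$ and $I$ are finite. For every log-concave density, we also determine the largest possible reduction up to absolute constants, as a function of $L$ and of the distance $D$ between the solutions of unrelated instances. It ranges from order $L$ for Gaussian costs to order $\sqrt{LD}$ for exponential or uniform costs. In the Gaussian case we find the exact value and extend the bound to correlated costs and to aggregated grid features.
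\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the framework of \citet{aigner2024}, a solution is explained by precedent: comparable instances had comparable solutions. Such an explanation is easy to follow only if few features are needed to compare instances. \citet{aigner2025} therefore introduced the instance feature selection problem for explainable optimization (FSP-EO). It asks for at most $L$ features such that the solution of each historic instance is close to the solutions of its $k$ nearest neighbors. They prove NP-hardness and report that a few features work well for shortest paths under Chicago traffic data. Their candidate features are edge costs and sums of edge costs over grid cells, and their historic solutions are optimal paths.

This leaves open how much a few features are able to explain. If solutions may depend on the costs in an arbitrary way, there is no limit, since a single coefficient could switch every variable on or off. At first sight, optimal solutions seem no different, since one congested street can reroute an entire trip. However, an optimal solution is the gradient of the optimal value, and a single coefficient has only a limited effect on that value. We show that this restricts what any feature selection can achieve, and we determine the restriction.

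Let $D$ be the expected Hamming distance between the optimal solutions of two independent instances. For a long history, the FSP-EO objective per neighbor pair converges to $D-\Delta$, where $\Delta$ depends on the selection. We call $\Delta$ the \emph{explained distance}.

\emph{Our contributions:}
\begin{itemize}
\item For independent costs with any common density, the supremum of $\Delta$ over all 0/1 problems and all choices of $L$ cost coefficients lies between $\sigma^2IL/\pi$ and $\sigma^2IL$ (Theorem~\ref{thm:fisher}).

\item For log-concave densities and problems with distance at most $D$, this supremum equals $\E\min\{D,L\sigma^2\lambda(\xi)^2\}$ up to absolute constants. Here $\xi$ is a cost coefficient and $\lambda$ is its two-sided hazard rate (Theorem~\ref{thm:logconcave}).

\item Both upper bounds hold for adaptive selections, as made by a decision tree, while both lower bounds use fixed selections.

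\item For Gaussian costs and fixed selections, the supremum is exactly $\min\{D,L/2\}$. This follows from an inequality for all linear features and covariance matrices (Theorem~\ref{thm:gauss}). For shortest paths in a directed street grid, it shows that $L$ edge and cell features explain at most $2L$, whatever the cell size.
\end{itemize}

\emph{Outline:} Section~\ref{sec:literature} reviews earlier work. Section~\ref{sec:setting} connects the FSP-EO to the explained distance and gives two examples. Section~\ref{sec:theory} contains the two main theorems. Section~\ref{sec:gauss} treats grid features and correlated costs, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\subsection{Related Literature}\label{sec:literature}

Besides explanation by precedent, optimization has been made more transparent through counterfactual explanations \citep{forel2023} and through decision trees that query cost coefficients \citep{goerigk2023}. These works, like \citet{aigner2024,aigner2025}, study how to define and compute explanations. We are not aware of earlier bounds on the value that the FSP-EO can attain.

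The ratio $\Delta/D$ is a Sobol index for vector-valued outputs \citep{gamboa2014}. That nearest neighbor statistics estimate quantities of this kind is well known, see \citet{devroye2018}. Our Lemma~\ref{lem:limit} is a routine version of this fact.

The closest general result is due to \citet{galicza2020}. For a function of $m$ independent and identically distributed inputs that is invariant under a transitive group, they show that any fixed set of $L$ inputs explains at most a share $L/m$ of the variance. They also show that nearly equal small influences cannot replace the symmetry. We prove that for optimal solutions no symmetry is needed and adaptivity is allowed. The distance $D$ takes the place of $m$, and the rate depends on the cost distribution.

One step of our upper bound comes from the theory of disordered spin systems. There, one bounds the difference between the free energies under two boundary conditions and deduces that its expected gradient is small. This idea goes back to \citet{aizenman1990}. Quantitative versions for Gaussian disorder are given by \citet{chatterjee2018} and \citet{dario2021}, who are concerned with worst-case boundary conditions. Applied directly to $L$ revealed coefficients, the idea gives a bound of order $L^2$. We obtain the correct order $L$, allow infinite Fisher information, and prove matching lower bounds distribution by distribution.

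The lower bounds use the representation of logit choice by Gumbel perturbations \citep{mcfadden1974}, in its Poisson process form \citep{maddison2014}. The three regimes that we find for gamma distributions parallel those of location estimation with singular densities \citep{ibragimov1981}. In the Gaussian case we use the Hermite expansion of the optimal value, as in \citet{chatterjee2014}. The resulting inequality is in the spirit of active subspace bounds \citep{constantine2014}. Those use the gradient to control the error in predicting a function, whereas we bound how well the gradient itself can be predicted.

\section{Problem Setting}\label{sec:setting}

\subsection{Framework for Feature Selection with Random Costs}

A \emph{problem} $P$ consists of a nonempty set $\X\subseteq\{0,1\}^m$ and a deterministic cost function $a:\X\to\R$. An \emph{instance} is a vector $c\in\R^m$, with optimal value
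\[
V(c)=\min_{x\in\X}\ a(x)+c^\top x .
\]
We call the coordinates \emph{edges}, although $\X$ is arbitrary. The vector $c$ is random and has a density. Hence the optimal solution $x=x(c)$ is almost surely unique. The function $V$ is nondecreasing and $1$-Lipschitz in each coordinate, and $\nabla V(c)=x(c)$ almost everywhere.

The candidate features are finitely many nonzero linear functions of $c$. An \emph{edge feature} is a single coefficient $c_e$. For a nonempty selection $S$, let $Z=Z_S(c)$ be the vector of selected features. The history consists of independent copies $c^1,\dots,c^N$ of $c$, with features $Z^i$ and optimal solutions $x^i$. As in \citet{aigner2025}, both features and solutions are compared in the $1$-norm. The FSP-EO minimizes
\[
\mathrm{obj}_N(S)=\sum_{i=1}^N\ \sum_{j\in\mathcal N_k(i,S)}\|x^i-x^j\|_1
\]
over $|S|\le L$, where $\mathcal N_k(i,S)$ contains the $k$ indices $j\ne i$ for which $Z^j$ is closest to $Z^i$. The vector $Z$ has a density on its range, so ties have probability zero. The optimistic and pessimistic tie-breaking rules of \citet{aigner2025} therefore coincide.

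\begin{definition}[Baseline distance, explained distance]
Let $x'$ be an independent copy of $x$. The \emph{baseline distance} of $P$ and the distance \emph{explained} by $S$ are
\[
D_P=\E\|x-x'\|_1=2\sum_e\Var(x_e),\qquad
\Delta_P(S)=2\sum_e\Var\bigl(\E[x_e\mid Z_S]\bigr).
\]
\end{definition}

Clearly $0\le\Delta_P(S)\le D_P$. Neighbors drawn at random have average solution distance $D_P$. The next lemma shows that $\Delta_P(S)$ is the improvement gained by using the features.

\begin{lemma}\label{lem:limit}
For fixed $P$, $k$ and $S$, the value $\mathrm{obj}_N(S)/(Nk)$ converges in probability to $D_P-\Delta_P(S)$ as $N\to\infty$. Hence the optimal value of the FSP-EO, divided by $Nk$, converges in probability to $D_P-\max_{|S|\le L}\Delta_P(S)$.
\end{lemma}

\begin{proof}
We use the cone argument of \citet{stone1977}. Cover the unit sphere of the feature space by $\gamma$ sets of diameter less than $1$, and consider the cones they generate. Nonzero vectors $u,v$ in one cone with $\|u\|_1\le\|v\|_1$ satisfy $\|u-v\|_1<\|v\|_1$. Thus each instance is a neighbor of at most $\gamma k$ others. Replacing one instance therefore changes the objective by at most $(1+2\gamma)km$. By the Efron--Stein inequality, the normalized objective has variance $O(1/N)$.

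Let $p(z)=\E[x\mid Z=z]$. Given all features, the solutions are independent. The conditional expectation of $\|x^i-x^j\|_1$ thus differs from $2\sum_ep_e(Z^i)(1-p_e(Z^i))$ by at most $\|p(Z^i)-p(Z^j)\|_1$. The first expression has mean $D_P-\Delta_P(S)$. It remains to show that the expected average of the error over all neighbor pairs tends to zero. This holds with a bounded continuous function $\tilde p$ in place of $p$, because the distance to the $k$-th neighbor tends to zero almost surely. The replacement changes the expected average by at most $(1+\gamma)\E\|p(Z)-\tilde p(Z)\|_1$, which can be made arbitrarily small.
\end{proof}

\subsection{Examples for the Explained Distance}

Two shortest path problems show that the cost distribution matters. In both, $a=0$ and the edge costs are independent and identically distributed.

\begin{example}[Gaussian costs]
Consider two disjoint routes of $n$ edges each, so that $D_P=n$. Take two instances that agree on $L$ selected edges and are otherwise independent. The differences between their route costs are centered Gaussians with correlation $L/(2n)$. The formula for Gaussian orthant probabilities gives
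\[
\Delta_P(S)=\frac{2n}{\pi}\arcsin\frac{L}{2n}\in\Bigl[\frac L\pi,\frac L2\Bigr].
\]
A single edge can switch the whole route, but it explains less than one unit of distance.
\end{example}

\begin{example}[Exponential costs]\label{ex:exp}
Now each of the two routes consists of an entry edge followed by $M^2$ bundles of $M$ parallel edges. The costs are exponential with mean $1$. On each route, the sum of the bundle minima has variance $1$. Select the entry edge of the first route, and let $q_M(t)$ be the probability that this route is optimal when that edge costs $t$. By the central limit theorem, $q_M(t)\to\Prob(t<\xi+\sqrt2\,G)$, where $\xi$ is exponential and $G$ is an independent standard normal variable. The limit is strictly decreasing, so $\Var q_M(\xi)\ge v$ for some $v>0$ and all large $M$.

Each of the $2M^3$ bundle edges is used with conditional probability $q_M/M$ or $(1-q_M)/M$. The selected feature hence explains at least $4vM$, while $D_P\le2(M^2+1)\le4M^2$. Placing $L$ copies in series gives a selection of $L$ edges with $\Delta_P(S)\ge2v\sqrt{LD_P}$.
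\end{example}

\subsection{The Explanatory Capacity of a Cost Distribution}

From here until the end of Section~\ref{sec:theory}, the coefficients $c_e$ are independent with a common density $f$. Edge-dependent shifts are covered as well, since they can be moved into $a$. We write $\xi,\xi'$ for independent variables with density $f$, and $F$ and $\sigma^2\in(0,\infty]$ for their distribution function and variance. The \emph{Fisher information} is $I=\int f'^2/f$ if $f$ has a version that is absolutely continuous on $\R$, and $I=\infty$ otherwise. Integrals with $f$ in the denominator are taken over $\{f>0\}$. We use the characterization
\begin{equation}\label{eq:huber}
I=\sup\Bigl\{\frac{(\E h'(\xi))^2}{\E h(\xi)^2}\ :\ h\in C_c^1(\R),\ \E h(\xi)^2>0\Bigr\}
\end{equation}
from \citet[Section~4.4]{huber1981}. The Cram\'er--Rao inequality gives $\sigma^2I\ge1$.

An \emph{adaptive selection} reads the costs of distinct edges $e_1,\dots,e_L$, where $e_t$ is a measurable function of the costs read before. Let $\G_t$ be the $\sigma$-algebra generated by the first $t$ readings. The explained distance is then $\Delta_P=2\sum_e\Var(\E[x_e\mid\G_L])$.

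\begin{definition}[Explanatory capacity]
For $L\in\mathbb N$ and $D\in(0,\infty]$, the \emph{explanatory capacity} $\Gamma(L,D)$ of $f$ is the supremum of $\Delta_P(S)$ over all problems $P$ of any dimension with $D_P\le D$ and all selections $S$ of at most $L$ edge features. We write $\Gad(L,D)$ for the supremum over adaptive selections.
\end{definition}

Both capacities are invariant under shifting and positive scaling of $\xi$. They are also invariant under reflection, as one sees by replacing $x$ with $\mathbf 1-x$. Moreover,
\begin{equation}\label{eq:basic}
\min\{D,L/2\}\le\Gamma(L,D)\le\Gad(L,D)\le D,\qquad \Gamma(L,LD)\ge L\,\Gamma(1,D).
\end{equation}
For the first inequality, take $\X=\{0,1\}^L$ and $a(x)=-s\sum_ex_e$, and select all edges. Then $\Delta_P(S)=D_P=2LF(s)(1-F(s))$, which takes every value in $(0,L/2]$. For the last inequality, take the product of $L$ copies of a problem.

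\section{Theory on the Explanatory Capacity}\label{sec:theory}

We first develop one tool for upper bounds and one for lower bounds, and then apply both twice.

\subsection{A General Upper Bound}

To cover infinite Fisher information, we let a smoother density $g$ stand in for $f$ and pay for the difference.

\begin{lemma}\label{lem:upper}
Let $\sigma^2<\infty$. Let $g$ be an absolutely continuous probability density on $\R$ that vanishes almost everywhere on $\{f=0\}$, and suppose that
\[
I_g=\int\frac{g'^2}{f}\qquad\text{and}\qquad\chi^2=\int\frac{(g-f)^2}{f}
\]
are finite. Then every adaptive selection of $L$ edges in every problem $P$ satisfies
\[
\Delta_P\le\frac L2+\Bigl(\sqrt{\sigma^2I_gL/2}+\chi\sqrt{D_P}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Set $w=g/f$ and $\rho=-g'/f$. Since $\int|g'|\le\sqrt{I_g}$, the density $g$ tends to zero at $\pm\infty$. Thus $w(\xi)$ has mean $1$ and variance $\chi^2$, and $\rho(\xi)$ has mean $0$ and variance $I_g$. Define the martingales
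\[
p_t^e=\E[x_e\mid\G_t],\qquad M_t^e=\E[x_e\,w(c_e)\mid\G_t].
\]
The set $S_t=\{e_1,\dots,e_t\}$ is $\G_{t-1}$-measurable. Given $\G_t$, the costs outside $S_t$ are still independent with density $f$.

\emph{One reading.} We claim that
\begin{equation}\label{eq:step}
\sum_{e\notin S_t}\E\bigl[(M_t^e-M_{t-1}^e)^2\mid\G_{t-1}\bigr]\le\frac{\sigma^2I_g}{4}.
\end{equation}
Condition on $\G_{t-1}$. Write $V(s,\bar c)$ for the optimal value when $c_{e_t}=s$ and the costs outside $S_t$ are $\bar c$. Write $M^e(s)$ for the value of $M_t^e$ when $c_{e_t}=s$. For fixed $s,s'$, the Lipschitz function $Y(\bar c)=V(s,\bar c)-V(s',\bar c)$ takes values between $0$ and $s-s'$. For $e\notin S_t$, integration by parts in $c_e$ gives
\[
M^e(s)-M^e(s')=\E[\partial_eY\,w(c_e)]=\E[Y\rho(c_e)].
\]
The variables $\rho(c_e)$ are centered and orthogonal. By Bessel's inequality,
\[
\sum_{e\notin S_t}\bigl(M^e(s)-M^e(s')\bigr)^2\le I_g\Var Y\le\frac{I_g(s-s')^2}{4}.
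\]
Averaging over independent $s,s'$ with density $f$ and dividing by two proves \eqref{eq:step}.

\emph{Before an edge is read.} Let $T_e$ be the last $t\in\{0,\dots,L\}$ with $e\notin S_t$. This is a stopping time, because $\{T_e\ge t\}=\{e\notin S_t\}\in\G_{t-1}$. Martingale increments are orthogonal, so \eqref{eq:step} yields
\[
\sum_e\Var(M^e_{T_e})\le\sigma^2I_gL/4 .
\]
On the event $\{T_e=t\}$, we have $M_t^e-p_t^e=\Cov(x_e,w(c_e)\mid\G_t)$. By the Cauchy--Schwarz inequality,
\[
\E(M^e_{T_e}-p^e_{T_e})^2\le\chi^2\,\E\Var(x_e\mid\G_{T_e})\le\chi^2\Var(x_e).
\]
The triangle inequality now gives
\begin{equation}\label{eq:stopped}
\Bigl(2\sum_e\Var(p^e_{T_e})\Bigr)^{1/2}\le\sqrt{\sigma^2I_gL/2}+\chi\sqrt{D_P}.
\end{equation}

\emph{After an edge is read.} Since $p^e$ is a martingale with values in $[0,1]$,
\[
\Var(p_L^e)=\Var(p^e_{T_e})+\E(p_L^e-p^e_{T_e})^2\le\Var(p^e_{T_e})+\tfrac14\Prob(T_e<L).
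\]
Exactly $L$ edges satisfy $T_e<L$. Summing over $e$ and using \eqref{eq:stopped} completes the proof.
\end{proof}

\subsection{A Randomized Construction}

The proof above suggests what an extremal problem should look like. The decision on the selected edge should depend on a sum of suitable functions of the other costs. This cannot be arranged directly, because $V$ has only the slopes $0$ and $1$ in each coordinate. It can be arranged on average, by drawing the function $a$ at random. Let $\ell(u)=1/(1+e^{-u})$.

\begin{lemma}\label{lem:gadget}
For $b\in\{0,1\}$, let $\tau^b$ be a random variable in $[-\infty,\infty)$ with $\E e^{\tau^b}<\infty$, and set
\[
r_b(s)=\E\,e^{(\tau^b-s)_+},\qquad q_b(s)=\frac{\E[e^{\tau^b-s};\,\tau^b>s]}{r_b(s)}.
\]
For all $n\in\mathbb N$ and $\kappa\in\R$, there is a random problem $P$ on the edges $0,\dots,n$, independent of $c$, whose optimal solution has the following law given $c$. We have $x_0=1$ with probability $\ell(U-c_0)$, where
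\[
U=\kappa+\sum_{e=1}^n\log\frac{r_1(c_e)}{r_0(c_e)}.
\]
Given also $x_0=b$, the variables $x_1,\dots,x_n$ are independent, and $x_e=1$ with probability $q_b(c_e)$.
\end{lemma}

\begin{proof}
Let $\pi_b$ be the joint law of $n$ independent copies of $\tau^b$. Let $\Pi_0,\Pi_1$ be independent Poisson processes of points $(y,\tau)$, where $\Pi_b$ has intensity $e^{y+b\kappa}\,dy\,\pi_b(d\tau)$. Define
\[
a(b,x_1,\dots,x_n)=\inf_{(y,\tau)\in\Pi_b}\Bigl(y-\sum_{e\ge1:\,x_e=1}\tau_e\Bigr),\qquad\X=\{x:a(x)<\infty\}.
\]
For any measurable function $W$ with values in $[-\infty,\infty)$, the points $(y-W(\tau),\tau)$ with finite first coordinate form a Poisson process with intensity
\begin{equation}\label{eq:tilt}
e^{z+b\kappa}\,dz\ e^{W(\tau)}\pi_b(d\tau).
\end{equation}
If $e^W$ is integrable, only finitely many of them lie below any given level. Hence $a>-\infty$ almost surely. Also, $\X$ contains the zero vector.

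Fix $c$ and take $W(\tau)=\sum_{e\ge1}(\tau_e-c_e)_+$. For a point $(y,\tau)\in\Pi_b$, a best choice of $x$ is $x_e=\mathbf 1\{\tau_e>c_e\}$, with objective value $y+bc_0-W(\tau)$. By \eqref{eq:tilt}, these values and their labels $(b,\tau)$ form a Poisson process whose intensity is the product of $e^z\,dz$ and the finite measure
\[
e^{b(\kappa-c_0)}\prod_{e=1}^n\exp\bigl((\tau_e-c_e)_+\bigr)\,\pi_b(d\tau).
\]
The label of the lowest point is therefore distributed according to the normalization of this measure. This is the stated law.
\end{proof}

We will always select edge $0$ and observe its effect on $T=x_1+\dots+x_n$. Let $\bar T(t)=\E[T\mid c_0=t]$, where the expectation includes the random problem. Lemma~\ref{lem:gadget} gives
\begin{equation}\label{eq:mean}
\bar T(t)=n\,\E q_0(\xi)+\E\Bigl[\ell(U-t)\sum_{e=1}^n(q_1-q_0)(c_e)\Bigr].
\end{equation}
For a fixed realization $P$, let $A_P$ be the standard deviation of $\E[T\mid P,c_0]$ with respect to $c_0$. The inequalities of Cauchy--Schwarz and Minkowski give, respectively,
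\begin{equation}\label{eq:realize}
\Delta_P(\{0\})\ge\frac{2A_P^2}{n},\qquad\E A_P\ge\sd\bar T(\xi).
\end{equation}

\subsection{Arbitrary Cost Densities}

\begin{theorem}\label{thm:fisher}
For every density $f$ and every $L\in\mathbb N$,
\[
\frac{\sigma^2I}{\pi}\,L\ \le\ \Gamma(L,\infty)\ \le\ \Gad(L,\infty)\ \le\ \frac{1+\sigma^2I}{2}\,L\ \le\ \sigma^2I\,L .
\]
In particular, the distance explained by one edge feature is bounded over all problems if and only if $\sigma^2<\infty$ and $I<\infty$.
\end{theorem}

\begin{proof}
For the upper bound we may assume $\sigma^2I<\infty$. It is then Lemma~\ref{lem:upper} with $g=f$.

For the lower bound, it suffices by \eqref{eq:basic} to treat $L=1$. Fix $h\in C_c^2(\R)$ with $\Var h(\xi)=1$ and $\E h'(\xi)\ne0$. Fix $R>0$ and put $\varepsilon=R/\sqrt n$. Let $\tau^0$ have the standard normal density $\varphi$. Then $r_0$ is smooth, so $w=r_0h$ belongs to $C_c^2(\R)$. For large $n$, the function $\varphi+\varepsilon(w''+w')$ is a probability density, which we take as the density of $\tau^1$. Splitting the integral at $s$ shows that
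\[
\int e^{(\tau-s)_+}(w''+w')(\tau)\,d\tau=\bigl(w'(s)+w(s)\bigr)-w'(s)=w(s).
\]
Hence $r_1=r_0(1+\varepsilon h)$. As $q_b=-(\log r_b)'$, we obtain $q_1-q_0=-\varepsilon h'/(1+\varepsilon h)$.

Choose $\kappa$ so that $\E U=0$, and let $n\to\infty$. Since $\log(1+\varepsilon h)=\varepsilon h+O(\varepsilon^2)$ uniformly, $U$ converges in law to a centered Gaussian with variance $R^2$. By the law of large numbers, $n^{-1/2}\sum_e(q_1-q_0)(c_e)$ converges in $L^1$ to $-R\,\E h'(\xi)$. By \eqref{eq:mean}, for all $t,t'$,
\[
\frac{\bar T(t)-\bar T(t')}{\sqrt n}\ \longrightarrow\ -\E h'(\xi)\int\bigl(\ell(u-t)-\ell(u-t')\bigr)\varphi(u/R)\,du .
\]
As $R\to\infty$, the integral tends to $(t'-t)/\sqrt{2\pi}$ by dominated convergence. On the other hand, \eqref{eq:realize} implies
\[
\Gamma(1,\infty)\ge\frac2n\Var\bar T(\xi)=\frac1n\E\bigl(\bar T(\xi)-\bar T(\xi')\bigr)^2 .
\]
We apply Fatou's lemma, first in $n$ and then in $R$, and find
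\[
\Gamma(1,\infty)\ge(\E h'(\xi))^2\,\frac{\E(\xi-\xi')^2}{2\pi}=\frac{\sigma^2}{\pi}(\E h'(\xi))^2 .
\]
This also holds if $\sigma^2=\infty$.

By mollification, the supremum in \eqref{eq:huber} may be restricted to $C_c^2(\R)$. If $\Var h(\xi)=0$, then $h'(\xi)=0$ almost surely, so such functions can be ignored. All others can be scaled to variance $1$, and then $\E h(\xi)^2\ge1$. The supremum of $(\E h'(\xi))^2$ over our functions $h$ is therefore at least $I$.
\end{proof}

The upper bound does not require identical distributions. For independent costs with variances at most $\sigma^2$ and Fisher informations at most $I$, the proof of Lemma~\ref{lem:upper} applies with $w=1$ and each edge's own function $\rho$. It again gives $\Delta_P\le(1+\sigma^2I)L/2$.

\subsection{Log-Concave Cost Densities}

Exponential and uniform costs have infinite Fisher information, so their capacity grows without bound in $D$. We now determine the dependence on $D$ for every log-concave density. It is governed by the two-sided hazard rate
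\[
\lambda(s)=\frac{f(s)}{\min\{F(s),1-F(s)\}}.
\]

\begin{theorem}\label{thm:logconcave}
There are absolute constants $C_1,C_2>0$ such that, for every log-concave density $f$, every $L\in\mathbb N$ and every $D\in(0,\infty)$,
\[
C_1\,\E\min\{D,L\sigma^2\lambda(\xi)^2\}\ \le\ \Gamma(L,D)\ \le\ \Gad(L,D)\ \le\ C_2\,\E\min\{D,L\sigma^2\lambda(\xi)^2\}.
\]
Moreover, $\Gad(L,D)\le272\sqrt{LD}$.
\end{theorem}

\begin{proof}
All terms are invariant under shifting and scaling. We may thus assume that the median is $0$ and that $f(0)=2$. For $v\in(0,1)$, let
\[
J(v)=f(F^{-1}(v)),\qquad\Lambda(v)=\lambda(F^{-1}(v))=\frac{J(v)}{\min\{v,1-v\}}.
\]
The function $J$ is positive and concave, because $J'=(\log f)'\circ F^{-1}$ is nonincreasing; see also \citet{bobkov1996}. Hence $J(v)/v$ is nonincreasing and $J(v)/(1-v)$ is nondecreasing. It follows that $\Lambda$ is nonincreasing on $(0,\frac12]$ and nondecreasing on $[\frac12,1)$, and that
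\[
\Lambda\ge4,\qquad J\le4,\qquad|J'|\le\Lambda .
\]
The bound $\lambda\ge4$ gives $\Prob(|\xi|>s)\le e^{-4s}$ and thus $\sigma^2\le1/8$. The bound $f\le4$ gives $\sigma^2\ge1/192$, the variance of a uniform distribution on an interval of length $1/4$. Set
\[
\theta=\sqrt{L/D},\qquad K=\E\min\{1,\theta^2\lambda(\xi)^2\}=\int_0^1\min\{1,\theta^2\Lambda(v)^2\}\,dv .
\]
It suffices to bound the capacities above and below by absolute multiples of $DK$.

\emph{Upper bound.} We show that $\Gad(L,D)\le17DK$. By \eqref{eq:basic} we may assume $K<1/2$. Since $K\ge\min\{1,16\theta^2\}$, we then have $L\le DK/16$. The set $\{\theta\Lambda\ge1\}$ has the form $(0,v_0]\cup[1-v_1,1)$, where $v_0,v_1\ge0$ and $v_0+v_1\le K$. Let
\[
\omega(v)=\min\{1,\ v/v_0,\ (1-v)/v_1\},
\]
omitting any term with denominator zero. If $v_0>0$, then $\theta\Lambda(v_0)=1$ by continuity, and for almost all $v<v_0$,
\[
|(J\omega)'(v)|\le\frac{2J(v)}{v_0}\le\frac{4J(v_0)}{v_0}=\frac4\theta .
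\]
The right end is symmetric. In between, $|(J\omega)'|\le\Lambda\le1/\theta$. Altogether,
\[
\theta\,|(J\omega)'|\le4\min\{1,\theta\Lambda\}.
\]
The Lipschitz function $J\omega$ tends to zero as $v\to0$. For $v_0>0$ this holds because $J$ is bounded, and for $v_0=0$ because $J(v)\le v/\theta$ near zero. The same is true as $v\to1$.

Let $\zeta=\int_0^1\omega\ge1/2$. Then $g=\zeta^{-1}(J\omega)\circ F$ is an absolutely continuous probability density on $\R$, and $g=\zeta^{-1}f\cdot(\omega\circ F)$ almost everywhere. It satisfies
\[
I_g=\zeta^{-2}\int_0^1\bigl((J\omega)'\bigr)^2\le\frac{64K}{\theta^2},\qquad
\chi^2=\zeta^{-2}\int_0^1(\omega-\zeta)^2\le4\int_0^1(1-\omega)^2\le4K .
\]
Lemma~\ref{lem:upper} yields $\Gad(L,D)\le DK/32+(2\sqrt{DK}+2\sqrt{DK})^2\le17DK$. Since $J\le4$, we always have $K\le2\int_0^\infty\min\{1,16\theta^2/v^2\}\,dv=16\theta$. This proves the last statement of the theorem.

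\emph{Lower bound.} Let $\alpha=\ell'(9)/100$. We show that, for all $D>0$,
\begin{equation}\label{eq:goal}
\Gamma(L,65D/\alpha)\ge\alpha^2DK/16 .
\end{equation}
This suffices, because replacing $D$ by $\alpha D/65$ decreases $DK=\E\min\{D,L\lambda(\xi)^2\}$ by a factor of at most $65/\alpha$. If $\theta>\alpha/2$, then \eqref{eq:goal} follows from \eqref{eq:basic}. So let $\theta\le\alpha/2$.

Define $y(s)=\min\{1,\theta^2\lambda(s)^2\}$ for $s<0$ with $F(s)>0$. Set $y(s)=1$ if $F(s)=0$, and $y(s)=0$ if $s\ge0$. After a reflection if necessary, $K_-:=\E y(\xi)\ge K/2$. Since $y$ is nonincreasing, there is a random variable $\tau^1\in[-\infty,0]$ with $\Prob(\tau^1>s)=y(s)$ for almost all $s$. Take $\tau^0=-\infty$. In Lemma~\ref{lem:gadget} we then have $r_0=1$, $q_0=0$ and, almost everywhere,
\[
r_1=1+\psi,\qquad q_1=\frac{y+\psi}{1+\psi}\in[y,\,y+\psi],\qquad\text{where }\psi(s)=\int_s^\infty y(u)e^{u-s}\,du .
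\]

We first estimate $\psi$. For $s<u<0$ with $F(s)>0$, we have $F(u)/F(s)=\exp(\int_s^u\lambda)\ge e^{4(u-s)}$. Let $z=(y/\lambda)\circ F^{-1}$ on $(0,\frac12)$ and $z=0$ elsewhere. The substitution $\rho=F(u)/F(s)$ gives
\[
\psi(s)\le\int_1^\infty z(\rho F(s))\,\rho^{-3/4}\,d\rho .
\]
The variable $F(\xi)$ is uniform on $(0,1)$, and $\|z(\rho\,\cdot)\|_p=\rho^{-1/p}\|z\|_p$. Furthermore, $y/\lambda\le y/4$ and $(y/\lambda)^2\le\theta^2y$. Minkowski's inequality for $p=1$ and $p=2$ therefore yields
\begin{equation}\label{eq:psi}
\E\psi(\xi)\le\tfrac43\|z\|_1\le\tfrac13K_-,\qquad\E\psi(\xi)^2\le16\|z\|_2^2\le16\theta^2K_- .
\end{equation}

Choose $n=\lceil1/(\theta^2K_-)\rceil\le2/(\theta^2K_-)$, and choose $\kappa$ so that $\E U=0$. Put $\bar q=\E q_1(\xi)$ and $\nu=n\bar q$. From \eqref{eq:psi} and $0\le\log(1+\psi)\le\psi$ we get
\[
K_-\le\bar q\le2K_-,\qquad\theta^{-2}\le\nu\le4\theta^{-2},\qquad\Var U\le32 .
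\]
By Chebyshev's inequality, $\Prob(|U|\le8)\ge1/2$. Thus $\bar\ell(t)=\E\ell(U-t)$ has derivative at most $-\ell'(9)/2$ on $[-1,1]$. With probability at least $1-2e^{-4}-\frac12\ge\frac14$, both $\xi$ and $\xi'$ lie in $[-1,1]$ and differ by at least $1/16$. Hence
\[
\Var\bar\ell(\xi)\ge\frac18\Bigl(\frac{\ell'(9)}{32}\Bigr)^2\ge\alpha^2 .
\]
By \eqref{eq:mean}, we have $|\bar T(t)-\nu\bar\ell(t)|\le\E|\sum_{e\ge1}q_1(c_e)-\nu|\le\sqrt\nu$ for every $t$. As $\sqrt\nu\ge2/\alpha$, it follows from \eqref{eq:realize} that
\[
\E A_P\ge\alpha\nu-\sqrt\nu\ge\alpha\nu/2 .
\]

It remains to pick a realization whose baseline distance is also small. Let $B_P=\E[T^2\mid P]^{1/2}\ge A_P$. By Lemma~\ref{lem:gadget}, $T$ is stochastically dominated by a binomial variable with parameters $n$ and $\bar q$. So $\E B_P^2\le\nu^2+\nu\le2\nu^2$, and
\[
\E[A_P;\,B_P>8\nu/\alpha]\le\frac{\alpha}{8\nu}\,\E B_P^2\le\frac{\alpha\nu}{4}.
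\]
Some realization therefore has $A_P\ge\alpha\nu/4$ and $B_P\le8\nu/\alpha$. For this problem,
\[
\Delta_P(\{0\})\ge\frac{\alpha^2\nu\bar q}{8}\ge\frac{\alpha^2K}{16\theta^2},\qquad
D_P\le\frac12+2\,\E[T\mid P]\le\frac12+2B_P\le\frac{65}{\alpha\theta^2}.
\]
The product of $L$ copies proves \eqref{eq:goal}, since $L/\theta^2=D$.
\end{proof}

Table~\ref{tab:orders} evaluates the formula. For a gamma density of shape $\beta\ge1$, the rate $\lambda(s)$ is of order $1/s$ near zero and bounded elsewhere. For $D\ge L$, the capacity is then of order $L+\int_0^1\min\{D,L/s^2\}s^{\beta-1}\,ds$, which changes its behavior at $\beta=2$. For the uniform density on $[0,1]$, we have $\lambda(s)=1/\min\{s,1-s\}$.

\begin{table}[htbp]
\centering
\caption{Order of $\Gamma(L,D)$ and $\Gad(L,D)$ for $D\ge L$. The implied constants may depend on the shape $\beta$.}\label{tab:orders}
\begin{tabular}{l|l}
\textbf{Cost distribution}&\textbf{Explanatory capacity}\\\hline
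Gaussian, logistic, Laplace, gamma with $\beta>2$&$L$\\
gamma with $\beta=2$&$L\,(1+\log(D/L))$\\
gamma with $1<\beta<2$&$L^{\beta/2}D^{1-\beta/2}$\\
exponential, uniform&$\sqrt{LD}$
\end{tabular}
\end{table}

By the last statement of Theorem~\ref{thm:logconcave}, explaining a share $\delta$ of the baseline distance requires at least $(\delta/272)^2D_P$ edge features. This holds for every log-concave density and every problem, and the exponent of $\delta$ cannot be improved.

\section{Grid Features and Correlated Costs}\label{sec:gauss}

One might hope to avoid these limits by aggregating many edges into one feature, or by exploiting correlations between edges. For Gaussian costs, a single inequality addresses both. We write $\|\cdot\|$ for the spectral norm.

\begin{theorem}\label{thm:gauss}
Let $c$ be Gaussian with arbitrary mean and positive definite covariance matrix $\Sigma$. Let $S$ consist of the features $w_1^\top c,\dots,w_L^\top c$, and let $Q$ be the orthogonal projection onto the span of $\Sigma^{1/2}w_1,\dots,\Sigma^{1/2}w_L$. Then every problem satisfies
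\[
\Delta_P(S)\le2\,\|\Sigma^{-1}\|\,\tr\Cov(Q\Sigma^{1/2}x).
\]
In particular, if $\Sigma$ is a multiple of the identity and $S$ consists of edge features, then
\begin{equation}\label{eq:own}
\Delta_P(S)\le2\sum_{e\in S}\Var(x_e).
\end{equation}
For a Gaussian density, $\Gamma(L,D)=\min\{D,L/2\}$.
\end{theorem}

\begin{proof}
Write $c=\E c+\Sigma^{1/2}u$ with a standard Gaussian vector $u$. As a function of $u$, the optimal value $V$ is Lipschitz with gradient $\Sigma^{1/2}x$. Choose orthonormal coordinates in which $Q$ projects onto the first $r$ coordinates. The features generate the same $\sigma$-algebra as $u_1,\dots,u_r$. Since $\|v\|_2^2\le\|\Sigma^{-1}\|\,\|\Sigma^{1/2}v\|_2^2$ for all $v$, it suffices to prove
\begin{equation}\label{eq:hermite}
\sum_{j=1}^m\Var\bigl(\E[\partial_jV\mid u_1,\dots,u_r]\bigr)\le\sum_{j=1}^r\Var(\partial_jV).
\end{equation}
Expand $V=\sum_\alpha\hat V_\alpha H_\alpha$ in orthonormal Hermite polynomials. Then $\partial_jV=\sum_\alpha\sqrt{\alpha_j}\,\hat V_\alpha H_{\alpha-\mathbf e_j}$, where $\mathbf e_j$ is the $j$-th unit vector. Conditioning retains the terms for which $\alpha-\mathbf e_j$ is supported on $\{1,\dots,r\}$. Both sides of \eqref{eq:hermite} are thus weighted sums of $\hat V_\alpha^2$ over multi-indices of total degree at least two.

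Fix such an $\alpha$, and let $d=\sum_{j\le r}\alpha_j$ and $d'=\sum_{j>r}\alpha_j$. Its weight on the right is $d$. Its weight on the left is $d$ if $d'=0$, is $1$ if $d'=1$, and is $0$ if $d'\ge2$. In the middle case $d\ge1$, so \eqref{eq:hermite} follows. Inequality \eqref{eq:own} is a special case. Its right-hand side is at most $L/2$, and together with \eqref{eq:basic} this determines $\Gamma(L,D)$.
\end{proof}

The right-hand side of \eqref{eq:own} is the baseline distance restricted to the selected edges. The costs of these edges therefore explain no more of the entire solution than there is to explain on the edges themselves.

\begin{corollary}\label{cor:correlated}
In the setting of Theorem~\ref{thm:gauss}, let $R=\max_e\sum_j|\Sigma_{ej}|$. Any $L$ edge features satisfy $\Delta_P(S)\le\|\Sigma^{-1}\|^2R^2L/2$.
\end{corollary}

\begin{proof}
For every vector $v$,
\[
\|Q\Sigma^{1/2}v\|_2^2=(\Sigma v)_S^\top(\Sigma_{SS})^{-1}(\Sigma v)_S\le\|\Sigma^{-1}\|\,\|(\Sigma v)_S\|_2^2 .
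\]
Apply this to $v=x-\E x$. Each $(\Sigma x)_e$ ranges over an interval of length at most $R$, so its variance is at most $R^2/4$.
\end{proof}

Finally, we consider the grid features of \citet{aigner2025} in an idealized city. The nodes are $\{0,\dots,n\}^2$, the edges point right or up, and we seek a shortest path from $(0,0)$ to $(n,n)$. For a divisor $b$ of $n$, the cells are the squares $[ib,(i+1)b)\times[jb,(j+1)b)$, with the top and right borders of the city added to the adjacent cells. An edge belongs to the cell containing its midpoint. A grid feature is the total cost of the edges in a cell.

\begin{corollary}\label{cor:grid}
Let the edge costs be independent Gaussians of equal variance. For every $n$ and every cell size $b$, any selection of $L$ edge and grid features satisfies $\Delta_P(S)\le2L$. If the means are equal too, then $D_P\ge2n$, so the explained share is at most $L/n$.
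\end{corollary}

\begin{proof}
Let $S_0$ be the set of selected edges, and let $B'=B\setminus S_0$ for each selected cell $B$. The unit vectors of $S_0$ and the indicator vectors of the nonempty sets $B'$ form an orthogonal basis of the range of $Q$. Theorem~\ref{thm:gauss} gives
\[
\Delta_P(S)\le\frac{|S_0|}{2}+\sum_{B:\,B'\ne\emptyset}\frac{2}{|B'|}\Var\Bigl(\sum_{e\in B'}x_e\Bigr).
\]
A cell has at least $2b^2$ edges, and a path uses at most $2b$ of them. If $|B'|\ge b^2$, the summand for $B$ is thus at most $2$. Otherwise $|B'|\le|B\cap S_0|$, and the summand is at most $|B'|/2\le|B\cap S_0|/2$. The cells are disjoint, so the total is at most $|S_0|+2(L-|S_0|)\le2L$.

Now let the means be equal. Reflection in the diagonal maps each edge to a different edge that is used with the same probability, and no path contains both. Hence $\E x_e\le1/2$ for all $e$, and $D_P=2\sum_e\E x_e\,(1-\E x_e)\ge\sum_e\E x_e=2n$.
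\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}

We asked how much of an optimal solution can be explained by a few instance features. For independent costs, the largest possible effect of an edge feature is the product of variance and Fisher information, up to a factor of $\pi$. For log-concave costs, one hazard rate formula gives the capacity for all feature budgets and baseline distances. In both results, adaptivity improves the capacity by at most a constant factor.

These bounds are consistent with the experiments of \citet{aigner2025}, which use real traffic data and evaluate path length. They indicate what a large improvement in the FSP-EO objective has to rely on, such as dependent costs or edges with exceptional fluctuations. Corollary~\ref{cor:correlated} shows that, for Gaussian costs, well-conditioned local correlations are not enough.

Several questions remain. Lemma~\ref{lem:limit} concerns long histories, and on short ones an optimized selection may look better than it is. Our general lower bounds use a function $a$ whose description can have exponential size. Example~\ref{ex:exp} shows that ordinary shortest paths attain the order $\sqrt{LD}$ for exponential costs, but we do not know whether they attain the capacity for every density on the positive reals. Finally, we do not know the exact constant in Theorem~\ref{thm:fisher} outside the Gaussian case, or whether Corollary~\ref{cor:grid} extends, up to a constant, to all densities with finite variance and Fisher information.

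\end{document}
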